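\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ymap}{Y^{\mathrm{MAP}}}

\title{Why Does the Posterior Mean Flip Tokens at the Bayes Rate?\\
A Short Proof of the Active-Facet Tube Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Add Gaussian noise of size $s$ to a latent vector, denoise it by the posterior mean, and decode it by a linear argmax. The non-commitment theorem of \citet{wang} says that the token changes with probability $\sqrt{2/\pi}\,sA+o(s)$, where $A$ is the integral of the latent density over the decision boundary, and that the Bayes classifier has the same leading error. We give a short, self-contained proof. The decoded posterior mean exactly minimizes expected \emph{logit regret}, so it has no more regret than decoding the noisy vector directly. Markov's inequality then confines its errors to a tube of width comparable to $s$, where dominated convergence gives the constant. This derivation uses no Tweedie formula, no Taylor expansion and no estimate near triple junctions. It also weakens the hypotheses: continuity of the density at almost every boundary point replaces $C^2$ smoothness.
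\end{abstract}

\section{Introduction}

A deterministic sampler for continuous text latents ends with a denoising step and a categorical readout. \citet{wang} models this step by the posterior mean and computes how often the readout returns the wrong token. That computation, Theorem~3 of the paper, is its central result and the basis of its account of few-step text generation. Here we reprove it.

\paragraph{The difficulty.}
The error probability is of order $s$, so every discarded event must have probability small compared with $s$. The posterior mean is hard to control to this precision, because it can lie far from the observation wherever the density is small. Wang's proof goes through the Bayes (MAP) classifier. It expands the blurred class densities across each facet, removes a logarithmically widened tube around the triple junctions, and locates the MAP switching surface by a further expansion. It then locates the switching surface of the posterior mean by Tweedie's formula and bounds the mass between the two; see (C.5)--(C.19) there. That the posterior mean causes negligible error away from the facet tubes is asserted without an estimate.

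\paragraph{Main results.}
\emph{(1) A shorter proof.} We replace the comparison of switching surfaces by one optimality inequality (Lemma~\ref{lem:regret}), which also supplies the estimate away from the tubes. What remains is a pointwise limit (Lemma~\ref{lem:local}) and its integration (Lemma~\ref{lem:tube}).
\emph{(2) Weaker hypotheses.} The tube law holds without derivatives of the density and without Wang's $O(r^2)$ bound on the mass within distance $r$ of the triple junctions.
\emph{(3) The switching surfaces.} Their agreement is no longer needed for the tube law. Since Wang's statement mentions it, we prove it too, by one calculation that covers both classifiers.

\paragraph{Scope.}
We treat the whole non-commitment theorem. The transport theorems for separated modes and the experiments of \citet{wang} are not our subject.

\paragraph{Related work.}
Wang's is the only earlier proof we know. Its setup, its argument for part~(i) and its one-dimensional Gaussian integral are retained. Lemma~\ref{lem:local} adapts an argument of \citet{barletta}. Passing between regret and error probability by cutting at a margin threshold is a standard device in classification \citep{tsybakov,audibert}. Our contribution is to see that this device, applied to logit regret, removes the need to analyze the posterior mean beyond its pointwise limit. Appendix~\ref{app:related} gives further attributions.

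\section{Setup and Definitions}

\paragraph{Readout, margin and facets.}
Fix distinct $w_1,\dots,w_V\in\R^d$ with $V\ge2$. Let $D(x)=\argmax_y w_y^\top x$, with a fixed rule for ties. For $i\ne j$ put
\[
n_{ij}=\frac{w_i-w_j}{|w_i-w_j|},\qquad
F_{ij}=\{x: w_i^\top x=w_j^\top x=\max_k w_k^\top x\}.
\]
The normalized margin is $\delta(x)=\min_{j\ne i}n_{ij}^\top x\ge0$, where $i=D(x)$. Let $\mathcal T$ be the set where at least three logits are maximal, and let $p_W(y\mid x)\propto e^{w_y^\top x}$ be the softmax.

\paragraph{Observation and classifiers.}
The latent $X$ has density $\rho$, and its token is $Y=D(X)$. We observe $Z=X+s\eps$, where $\eps\sim N(0,I_d)$ is independent of $X$. This is the flow interpolant $U_t=tX+(1-t)s_0\eps$ divided by $t$, with $s=s_0(1-t)/t$. Write $\varphi$ for the density of $\eps$ and $\Phi$ for the scalar normal distribution function. For every $z$, the posterior of $X$ given $Z=z$ has density proportional to $\rho(x)\varphi((x-z)/s)$, so all its moments are finite. Set
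\[
m_s(z)=\E[X\mid Z=z],\qquad q_s(y\mid z)=\Prob(Y=y\mid Z=z).
\]
The two classifiers are $\hat Y=D(m_s(Z))$ and $\Ymap=\argmax_y q_s(y\mid Z)$.

\paragraph{Boundary mass and regularity.}
Let $A_{ij}=\int_{F_{ij}}\rho\,d\Hd$ and $A=\sum_{i<j}A_{ij}$. We use three hypotheses.
\begin{enumerate}
\item[(H1)] The function $\rho:\R^d\to[0,\infty)$ is continuous at $\Hd$-almost every point of each $F_{ij}$.
\item[(H2)] $\int_{\mathcal T}\rho\,d\Hd=0$.
\item[(H3)] $A<\infty$, and $\Prob\big(X\in F_{ij}+[-r,r]\,n_{ij}\big)\le 2rA_{ij}+o(r)$ as $r\downarrow0$, for all $i\ne j$.
\end{enumerate}
Each is part of the assumptions (R1)--(R4) under which Wang proves the theorem. Assumption (R2) requires $\rho$ to be $C^2$ near the facets and the first-order tube formula to hold along each one, which gives (H1) and the inequality in (H3). Assumption (R3) includes $\Hd(\mathcal T)=0$, and (R4) includes $A<\infty$.

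Call $x\in F_{ij}$ \emph{regular} if $x\notin\mathcal T$ and $\rho$ is continuous and positive at $x$. Under (H1) and (H2), almost every point of $F_{ij}$ is regular with respect to $\rho\,d\Hd$.

\section{The Regret Mechanism}

\begin{theorem}[Wang's non-commitment theorem, under weaker hypotheses]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] \textbf{Equality and Bayes bound.} For every $s>0$,
\[
\Prob(\hat Y\ne Y)=\E\big[1-q_s(\hat Y\mid Z)\big]\ \ge\ \E\big[1-\max_yq_s(y\mid Z)\big]=\Prob(\Ymap\ne Y),
\]
and $\E[-\log p_W(Y\mid m_s(Z))]\ge(\log2)\,\Prob(\Ymap\ne Y)$.

\item[\textup{(ii)}] \textbf{Active-facet tube law.} Assume \textup{(H1)--(H3)}. As $s\downarrow0$,
\begin{equation}\label{eq:law}
\Prob(\hat Y\ne Y)=\sqrt{2/\pi}\,sA+o(s),\qquad
\Prob(\Ymap\ne Y)=\sqrt{2/\pi}\,sA+o(s).
\end{equation}
For each fixed $R>0$,
\begin{equation}\label{eq:margin}
\Prob(\delta(X)\le Rs)=2RsA+o(s),
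\end{equation}
so $\Prob(\hat Y\ne Y)\asymp\Prob(\delta(X)\le Rs)$ when $A>0$. Moreover, for $i\ne j$,
\begin{equation}\label{eq:pairs}
\Prob(Y=i,\ \hat Y=j)=\frac{sA_{ij}}{\sqrt{2\pi}}+o(s),\qquad \Prob(\hat Y\ne\Ymap)=o(s).
\end{equation}
In particular, tokens that share no facet contribute only $o(s)$.

\item[\textup{(iii)}] \textbf{Switching surfaces.} Suppose $\rho$ is $C^2$ near a regular $x\in F_{ij}$, and let $\kappa=n_{ij}^\top\nabla\log\rho(x)$. For each $R>0$ there is $M$ such that the following holds for all small $s$ and all $|\tau|\le Rs$. At $Z=x+\tau n_{ij}$, both classifiers return $i$ if $\tau>-\kappa s^2+Ms^3$, and both return $j$ if $\tau<-\kappa s^2-Ms^3$.
\end{enumerate}
\end{theorem}

The condition $A>0$ for the comparison $\asymp$ is implicit in Wang's statement. It cannot be omitted (Appendix~\ref{app:sharp}).

\begin{proof}[Proof sketch for \textup{(ii)} (full proof in Appendix~\ref{app:proof})]
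\emph{Inside the tube.} At scale $s$ around a regular point the prior looks constant, so both classifiers report the side of the facet on which $Z$ lies. A latent at distance $sa$ from the facet is therefore misread with limiting probability $\Phi(-a)$. Integration gives an error of $2sA\int_0^R\Phi(-a)\,da+o(s)$ on $\{\delta(X)\le Rs\}$.

\emph{Outside the tube.} Charge an answer $y$ the regret $(w_Y-w_y)^\top X$. The rule $D(Z)$ pays $O(s)$ with probability $O(s)$. The rule $\hat Y$ is optimal for this charge, so it too pays $O(s^2)$ on average. Each error with $\delta(X)>Rs$ costs at least a constant times $Rs$, so these errors have probability $O(s/R)$. Now let $R\to\infty$.
\end{proof}

\section{Discussion and Limitations}

The two classifiers are Bayes rules for two different losses: zero--one loss and logit regret. Both losses are symmetric across a facet, which is why the rules agree where the prior is locally flat. Optimality controls each rule elsewhere, however irregular the density is there.

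\paragraph{Limitations.}
Like the original theorem, \eqref{eq:law} gives no rate for its remainder. Our regret argument relies on the linear logits and the exact posterior mean of that theorem. We make no claim about nonlinear decoders or learned denoisers.

\appendix

\section{Proof of Theorem~\ref{thm:main} (Non-Commitment)}\label{app:proof}

\subsection{Equality and Bayes bound}

\begin{proof}[Proof of \textup{(i)}]
Given $Z$, an answer $y$ is wrong with probability $1-q_s(y\mid Z)$. This gives both equalities and the inequality between them. A token other than $D(x)$ has softmax weight at most $1/2$ at $x$. Hence $-\log p_W(Y\mid m_s(Z))\ge(\log2)\mathbf 1\{\hat Y\ne Y\}$, and we take expectations.
\end{proof}

\subsection{Inside the tube}

\begin{lemma}[local decision]\label{lem:local}
Fix a regular $x\in F_{ij}$ and $v\in\R^d$. For all small $s$, both classifiers return $i$ at $Z=x+sv$ if $n_{ij}^\top v>0$, and both return $j$ if $n_{ij}^\top v<0$.
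\end{lemma}

\begin{proof}
By symmetry assume $n_{ij}^\top v>0$. Choose $r>0$ so that, on the closed ball $B(x,r)$, the density is bounded and only the logits $i$ and $j$ can be maximal. Given $Z=x+sv$, the vector $\xi=(X-x)/s$ has density proportional to
\[
h_s(u)=\rho(x+su)\,\varphi(u-v).
\]
Since $\int\rho(x+su)\,du=s^{-d}$, there is $c>0$ such that, uniformly for bounded $v$,
\begin{equation}\label{eq:tail}
\int_{|u|>r/s}(1+|u|)\,h_s(u)\,du\le s^{-d}\sup_{|u|>r/s}(1+|u|)\,\varphi(u-v)=O(e^{-c/s^2}).
\end{equation}
Together with dominated convergence on $|u|\le r/s$, this shows that $h_s\to\rho(x)\varphi(\cdot-v)$ in $L^1((1+|u|)\,du)$. As $\rho(x)>0$, the posterior of $\xi$ tends to $N(v,I_d)$ in total variation, and its mean tends to $v$. Thus $m_s(x+sv)=x+sv+o(s)$, which decodes to $i$ for small $s$. Also
\[
q_s(i\mid x+sv)\ge\Prob\big(n_{ij}^\top\xi>0,\ |\xi|\le r/s\ \big|\ Z=x+sv\big)\longrightarrow\Phi(n_{ij}^\top v)>\tfrac12 .\qedhere
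\]
\end{proof}

Below, an event is a measurable condition on $(X,\eps)$, and conditioning on $X=u$ means substituting $u$ and integrating over $\eps$.

\begin{lemma}[tube integration]\label{lem:tube}
Assume \textup{(H1)--(H3)}. Let $E_s$ be events with $\Prob(E_s\mid X=x+san_{ij})\to\psi_{ij}(a)$ for every ordered pair $i\ne j$, every regular $x\in F_{ij}$ and every $a>0$. Then for each $R>0$,
\[
\frac1s\,\Prob\big(E_s,\ \delta(X)\le Rs\big)\longrightarrow\sum_{i\ne j}A_{ij}\int_0^R\psi_{ij}(a)\,da .
\]
\end{lemma}

\begin{proof}
Partition $\R^d$ into sets $C_{ij}$, putting $u$ in $C_{ij}$ when $D(u)=i$ and $j$ is the first index attaining the minimum in $\delta(u)$. For $u\in C_{ij}$, the projection $x=u-\delta(u)n_{ij}$ lies in $F_{ij}$, because $n_{ij}^\top x=0$ and $n_{ik}^\top x\ge n_{ik}^\top u-\delta(u)\ge0$ for all $k\ne i$. So Fubini's theorem gives, with $u=x+san_{ij}$,
\begin{equation}\label{eq:fubini}
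\frac1s\,\Prob\big(E_s,\ \delta(X)\le Rs\big)
=\sum_{i\ne j}\int_{F_{ij}}\int_0^R\rho(u)\,\Big[\mathbf 1_{C_{ij}}(u)\,\Prob(E_s\mid X=u)\Big]\,da\,d\Hd(x).
\end{equation}
On $F_{ij}\times(-R,R)$ put $f_s(x,a)=\rho(u)$ and $f(x,a)=\rho(x)$. Then $f_s\to f$ almost everywhere by (H1), and $\limsup\int f_s\le\int f<\infty$ by (H3). By Scheff\'e's argument,
\[
\int|f_s-f|=\int(f_s-f)+2\int(f-f_s)_+\longrightarrow0,
\]
the last integrand being dominated by $f$. The bracket in \eqref{eq:fubini} lies in $[0,1]$, so replacing $\rho(u)$ by $\rho(x)$ costs $o(1)$.

If $x$ is regular, then $n_{ik}^\top x>0$ for all $k\ne i,j$. Hence for $a>0$ and small $s$ we have $u\in C_{ij}$, and the bracket tends to $\psi_{ij}(a)$. Dominated convergence finishes the proof.
\end{proof}

Taking $E_s$ to be the sure event proves \eqref{eq:margin}. Consequently there is $C<\infty$ with
\begin{equation}\label{eq:linear}
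\Prob(\delta(X)\le r)\le Cr\qquad\text{for all }r>0.
\end{equation}

\subsection{Outside the tube}

\begin{lemma}[regret bound]\label{lem:regret}
Assume \eqref{eq:linear}. Let $\alpha$ and $\beta$ be the least and greatest of the distances $|w_i-w_j|$, $i\ne j$, and put $K=Cd\beta/\alpha$. For all $s,R>0$,
\[
\Prob\big(\hat Y\ne Y,\ \delta(X)>Rs\big)\le Ks/R .
\]
\end{lemma}

\begin{proof}
Let $L(y)=(w_Y-w_y)^\top X\ge0$. Its conditional expectation
\[
\E[L(y)\mid Z]=\E[w_Y^\top X\mid Z]-w_y^\top m_s(Z)
\]
is minimized at $y=\hat Y$. Therefore $\E L(\hat Y)\le\E L(D(Z))$.

Every $y\ne Y$ has $L(y)=|w_Y-w_y|\,n_{Yy}^\top X\ge\alpha\,\delta(X)$. If $y=D(Z)\ne Y$, then $n_{Yy}^\top(X+s\eps)\le0$, so $\delta(X)\le n_{Yy}^\top X\le s|\eps|$ and $L(y)\le\beta s|\eps|$. Hence
\begin{align*}
\alpha Rs\,\Prob\big(\hat Y\ne Y,\ \delta(X)>Rs\big)
&\le\E L(\hat Y)\le\E L(D(Z))\\
&\le\beta s\,\E\big[|\eps|\,\mathbf 1\{\delta(X)\le s|\eps|\}\big]\le\beta Cs^2\,\E|\eps|^2=\beta Cds^2 .
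\end{align*}
The last inequality is \eqref{eq:linear}, applied conditionally on $\eps$.
\end{proof}

\subsection{The tube law}

\begin{proof}[Proof of \textup{(ii)}]
Condition on $X=x+san_{ij}$, with $x\in F_{ij}$ regular and $a>0$. Then $Y=i$ for small $s$, and $Z=x+s(an_{ij}+\eps)$. By Lemma~\ref{lem:local}, for almost every $\eps$ both classifiers eventually return $j$ if $n_{ij}^\top\eps<-a$, and $i$ otherwise. So each has conditional error probability tending to $\Phi(-a)$. By Lemma~\ref{lem:tube}, each errs on $\{\delta(X)\le Rs\}$ with probability $sc_R+o(s)$, where $c_R=2A\int_0^R\Phi(-a)\,da$. Part~(i) and Lemma~\ref{lem:regret} now give
\begin{equation}\label{eq:sandwich}
c_R+o(1)\ \le\ \frac{\Prob(\Ymap\ne Y)}{s}\ \le\ \frac{\Prob(\hat Y\ne Y)}{s}\ \le\ c_R+\frac KR+o(1).
\end{equation}
Let $s\downarrow0$ and then $R\to\infty$. Since $\int_0^\infty\Phi(-a)\,da=\E(\eps_1)_+=1/\sqrt{2\pi}$, this proves \eqref{eq:law}.

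For \eqref{eq:pairs}, apply Lemma~\ref{lem:tube} to two more events. For $\{Y=i,\hat Y=j\}$ we have $\psi_{ij}(a)=\Phi(-a)$, and the other limits vanish. For $\{\hat Y\ne\Ymap\}$ all the limits vanish. Both events require some classifier to err, and by \eqref{eq:sandwich} each classifier errs on $\{\delta(X)>Rs\}$ with probability at most $Ks/R+o(s)$. Take the same two limits.
\end{proof}

\subsection{The switching surfaces}

Nothing above depends on this subsection.

\begin{proof}[Proof of \textup{(iii)}]
Use the notation of Lemma~\ref{lem:local} with $v=(\tau/s)n_{ij}$. All estimates are uniform in $|v|\le R$. Let $b=\nabla\log\rho(x)$. After shrinking $r$, Taylor's theorem gives
\[
\rho(x+su)=\rho(x)e^{sb^\top u}+O(s^2|u|^2)\qquad(|u|\le r/s).
\]
Completing the square gives $e^{sb^\top u}\varphi(u-v)=\lambda\,\varphi(u-v-sb)$, where $\lambda=1+O(s)$ does not depend on $u$. By \eqref{eq:tail} and the Gaussian tail bound, $h_s$ is therefore within $O(s^2)$ of $\lambda\rho(x)\varphi(\cdot-v-sb)$ in $L^1((1+|u|)\,du)$. Normalize, and put $\theta=n_{ij}^\top(v+sb)=\tau/s+\kappa s$. At $z=x+\tau n_{ij}$ we obtain $m_s(z)=x+O(s)$ and
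\[
n_{ij}^\top m_s(z)=s\big(\theta+O(s^2)\big),\qquad
q_s(i\mid z)=\Phi(\theta)+O(s^2),\qquad
q_s(j\mid z)=\Phi(-\theta)+O(s^2).
\]
Since $\Phi'(0)>0$, for a large enough $M$ and all small $s$ both classifiers return $i$ when $\theta>Ms^2$ and $j$ when $\theta<-Ms^2$.
\end{proof}

\subsection{Scope and sharpness of the hypotheses}\label{app:sharp}

\paragraph{A sufficient condition for (H3).}
Suppose $A<\infty$, $\rho$ is $C^1$ on the prism $P_r=F_{ij}+[-r,r]n_{ij}$ for small $r$, and its normal derivative is integrable there, as in Wang's (R4). The fundamental theorem of calculus along normal segments gives
\[
\big|\Prob(X\in P_r)-2rA_{ij}\big|\le2r\int_{P_r}|\partial_{n_{ij}}\rho|=o(r).
\]
So (H3) follows from Wang's assumptions regardless of how the tube formula in (R2) is read.

\paragraph{Smoothness cannot replace (H3).}
Take $d=V=2$ and $w_1=-w_2=(1,0)$. Let $X=(\sigma4^{-N}\zeta_1,\ N+\zeta_2)$, where the four variables are independent, $\sigma$ is a fair sign, $\Prob(N=k)=2^{-k}$ for $k\ge1$, and $\zeta_1,\zeta_2$ have smooth densities supported in $[1/2,1]$. Then $\rho$ is a locally finite sum of smooth bumps, $\mathcal T$ is empty, and $A=0$. Reflection symmetry shows that the first coordinate of $m_s(Z)$ has the sign of $Z_1$. Hence, for $s<1$,
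\[
\Prob(\hat Y\ne Y)=\E\,\Phi(-|X_1|/s)\ge\Phi(-1)\,\Prob(4^{-N}\le s)\ge\Phi(-1)\sqrt s .
\]
Thus \eqref{eq:law} fails. Some control along unbounded facets is needed, here as in \citet{wang}.

\paragraph{The comparison $\asymp$ needs $A>0$.}
Take $d=1$, $V=2$, $w_1=-w_2=1$, and $\rho(x)\propto e^{-x-1/x}\mathbf 1\{x>0\}$. Both our hypotheses and Wang's hold, with $A=0$. The posterior mean is always positive, so no token flips, although $\Prob(\delta(X)\le Rs)>0$. Here $D(m_s(z))\ne D(z)$ at every $z<0$, however far from the boundary. This is why Lemma~\ref{lem:regret} bounds an average and makes no pointwise claim.

\section{Extended Related Work}\label{app:related}

\paragraph{Posteriors at low noise.}
\citet{wu} determine the low-noise limit of the normalized mean-square error. \citet[Theorems~2 and~3]{barletta} prove almost sure limits of the normalized estimation error for scalar signals with a density. Lemma~\ref{lem:local} uses their dominated-convergence argument at a prescribed boundary point. Such limits do not by themselves control events of probability $O(s)$.

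\paragraph{Regret and margins.}
That a linear payoff is best optimized at the posterior mean is elementary decision theory. If the logits are viewed as arm means, $\E L$ is the Bayesian simple regret of best-arm identification, whose leading term \citet{komiyama} trace to near ties. The near-tie density of \citet{huang} is an analogue of the coefficient $2A$ in \eqref{eq:margin}. The two bounds on regret in Lemma~\ref{lem:regret} follow the pattern of the margin comparison inequalities of \citet{tsybakov} and \citet{audibert}.

\paragraph{Heat content and boundary mass.}
The mass that Gaussian smoothing carries across a boundary is, to first order, proportional to its perimeter \citep{miranda}. This is the unweighted counterpart of the tube law for the rule $D(Z)$. \citet{zhang} use the density-weighted tube coefficient as a diagnostic for representations. The $L^1$ convergence step in Lemma~\ref{lem:tube} is the argument of \citet{scheffe}. The proofs above assume no result from these papers.

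\end{document}
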